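# The Price of Frequent Updates in Certainty-Equivalent Regulation of Scalar Linear-Quadratic Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimism-based policies with geometrically growing episodes regulate an unknown linear-quadratic system with regret of order $T^{1/2}$, up to logarithmic factors. Two natural improvements are to drop the optimistic step and to update the feedback more often. We show that they cannot be combined, and we determine the loss.

The results concern least-squares certainty equivalence with deterministic update times, for a scalar system with Gaussian noise and positive state and input costs. They hold with probability one for Lebesgue-almost every plant, after any warm-up of fixed length. If the episodes have bounded length, the estimate converges to a wrong limit and the regret grows at least linearly. If the episode starting at time $t$ has length of order $t^\beta$, with $0<\beta<1$, the regret is at most $T^{1-\beta/2+o(1)}$ and reaches this size infinitely often. It also returns infinitely often to at most $T^{1/2+o(1)}$.

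## I. Introduction

Consider the Linear-Quadratic (LQ) system with one state and one input,

$$x(t+1)=a_0x(t)+b_0u(t)+w(t+1), \tag{1}$$

$$c_t=Qx(t)^2+Ru(t)^2 . \tag{2}$$

The weights $Q,R>0$ are known, and $\theta_0=(a_0,b_0)'$ is unknown. The simplest adaptive policy is *Certainty Equivalence* (CE). It estimates $\theta_0$ by least squares and applies the feedback that is optimal for the estimate.

Following Abbasi-Yadkori and Szepesvári [2], Faradonbeh, Tewari and Michailidis [1] replace the estimate by an optimistic parameter. They revise it at the ends of geometrically growing episodes, and give a regret bound $\widetilde{\mathcal O}(T^{1/2})$ for stabilizable systems of any dimension. The same rate is attained by CE with injected noise or randomized estimates [3]–[5], and it is optimal in the worst case [5], [6]. The optimistic step is a nonconvex program, and [1] closes by asking for which dynamics CE itself is optimal.

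The closest results on this question are of three kinds.

1. CE has suboptimal equilibria, at which a wrong model predicts the closed loop correctly [7]–[9].
2. In several related control and pricing problems, CE converges to a wrong decision with *positive probability* [10]–[12].
3. CE performs well when the optimal feedback can be identified from its own closed loop [4], [13], [14]. For minimum variance control, where $R=0$, Liu [15] recently proved strong consistency of the unmodified least-squares regulator, under minimum-phase and coprimeness conditions and with at least two unknown parameters.

These results do not say whether failure is exceptional or typical for (1)–(2). Nor do they describe the effect of the update times. We settle both matters for Gaussian noise and almost every plant.

- With bounded episodes, including the classical update at every step, CE has at least linear regret with *probability one*.
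- With episodes of length $\mathcal O(t^\beta)$, $\beta<1$, the regret is at least $T^{1-\beta/2-o(1)}$ infinitely often.
- With episodes of length $\asymp t^\beta$, $0<\beta<1$, this exponent is exact. Moreover, the exponent of the statistical part of the regret has lower limit $1/2$ and upper limit $1-\beta/2$.

To our knowledge, all three statements are new. They show that the rate of [1] is lost if optimism is removed and the episodes are shortened by any power of $t$.

The main difficulty is that fluctuations of the estimate move the feedback, and a moving feedback excites the system. One must decide whether this excitation sustains itself. We find a statistic that is unchanged when the empirical covariance absorbs the data of an episode, and is essentially multiplied by a random factor when the estimate is updated. Short episodes make these factors contract, while long episodes make them expand.

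We borrow four tools: Bayesian embedding [16], [17], fractional moments for random affine recursions [18], the Carbery–Wright inequality [19], and the expression of regret through squared input errors [4]. The observation that near-optimal LQ control forces identification goes back to [8], and underlies the lower bound in [5].

Section II defines the policy. Section III analyzes the information it collects, and Section IV derives the regret. Auxiliary lemmas are proved in the appendices.

*Notation.* A prime denotes transposition, $\operatorname{adj}$ the adjugate, and $\|\cdot\|$ the Euclidean or operator norm. The positive constants $c,C$, and those implicit in $\mathcal O(\cdot)$, $o(\cdot)$ and $\asymp$, may depend on the plant, the policy and the sample path, but not on time indices. A time is *dyadic* if it is a power of two.

## II. Problem Formulation

**Assumption 1 (Gaussian noise).** The state $x(0)$ is fixed, and the $w(t)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

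By rescaling the state, the input and the cost, we take $Q=R=\sigma=1$.

For $\theta=(a,b)'$ with $b\ne0$, let $K=K(\theta)$ be the positive solution of $K=1+a^2K/(1+b^2K)$. The optimal average cost is $K$. It is attained by the gain $L=L(\theta)=-abK/(1+b^2K)$, which satisfies $|a+bL|<1$ [20]. For all $x,u$,

$$x^2+u^2+K(ax+bu)^2=Kx^2+(1+b^2K)(u-Lx)^2 . \tag{3}$$

With $D=a+bL$, we have $L=-bKD$ and $K=1+aKD$, so $bK=b-aL$. Hence $L(\theta)$ is a root of

$$P(\theta,L)=L+(a+bL)(b-aL)=ab+(1+b^2-a^2)L-abL^2 . \tag{4}$$

If $ab\ne0$, the two roots have product $-1$. So $L(\theta)$ is a nonzero simple root, it is smooth in $\theta$, and $D\neq0$. Solving (4) for $b$ gives

$$b=\Phi(L,D),\qquad \Phi(L,D)=\frac{L(D^2-1)}{D(1+L^2)} . \tag{5}$$

We set $\Phi(L,0)=0$, and write $K_\star,L_\star,D_\star$ for the values at $\theta_0$.

**Definition 1 (Regret).** The regret, defined as in [1], and the statistical regret are

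$$\mathcal R(T)=\sum_{t=1}^T(c_t-K_\star),\qquad \mathcal S(T)=\sum_{t<T}\big(u(t)-L_\star x(t)\big)^2 . \tag{6}$$

We read $\log\mathcal R(T)$ as $\log\max\{\mathcal R(T),1\}$.

Let $z(t)=(x(t),u(t))'$. The recursive least-squares estimate $\hat\theta_t=(\hat a_t,\hat b_t)'$ is given by

$$V_t=V_0+\sum_{s<t}z(s)z(s)',\qquad \hat\theta_t=V_t^{-1}\Big(V_0\hat\theta_0+\sum_{s<t}z(s)x(s+1)\Big). \tag{7}$$

> **Algorithm 1: Certainty Equivalence**
>
> **Inputs:** $V_0\succ0$; $\hat\theta_0$ with nonzero entries; deterministic integers $2\le\tau_0<\tau_1<\cdots$.
>
> For $t<\tau_0$, apply any inputs computed from the observations and independent randomization.
>
> For $i=0,1,\dots$, set $L_i=L(\hat\theta_{\tau_i})$ and apply $u(t)=L_ix(t)$ for $\tau_i\le t<\tau_{i+1}$.

Episode $i$ has length $n_i=\tau_{i+1}-\tau_i$. The following condition holds throughout.

**Assumption 2 (Episodes).** For some $\beta\in[0,1)$, $n_i=\mathcal O(\tau_i^\beta)$.

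Thus $\tau_{i+1}/\tau_i\to1$. Consequently $\sum_{i\le k}n_i\tau_i^{\nu}$ is $\mathcal O(\tau_k^{1+\nu})$ for $\nu>-1$, and bounded for $\nu<-1$.

In the proofs, $\theta_0$ is drawn from $\mathcal N(\hat\theta_0,V_0^{-1})$, independently of the noise and the randomization. **All statements below hold almost surely under this joint law.** By Fubini's theorem, they hold with probability one for Lebesgue-almost every fixed plant. The exceptional set of plants may depend on the policy. In particular, we may assume $a_0b_0\ne0$ and $|a_0|\neq1$.

Let $\mathcal F_t=\sigma(z(0),\dots,z(t))$.

**Lemma 1 (Bayesian embedding [16], [17]).** *Given $\mathcal F_t$, the law of $\theta_0$ is $\mathcal N(\hat\theta_t,V_t^{-1})$. The martingale $\hat\theta_t$ converges to a finite limit $\hat\theta_\infty$. Its increment is $V_{t+1}^{-1}z(t)$ times a variable whose conditional law is $\mathcal N(0,1+z(t)'V_t^{-1}z(t))$.*

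Since the increments are conditionally Gaussian and centered, the entries of $\hat\theta_t$ never vanish. So every $L_i$ is well defined and nonzero.

## III. Closed-Loop Identification

Define $U_t>0$, $\bar L_t$ and $\Lambda_t>0$ by

$$V_t=\begin{bmatrix}U_t&U_t\bar L_t\\ U_t\bar L_t&U_t\bar L_t^2+\Lambda_t\end{bmatrix}. \tag{8}$$

Up to the initial terms, $U_t$ is the energy of the state and $\bar L_t$ is the average gain applied so far. The conditional variance of $b_0$ is $1/\Lambda_t$, so we call $\Lambda_t$ the *information*.

The quadratic form of $V_t$ at $(-L,1)'$ equals $\Lambda_t+U_t(L-\bar L_t)^2$, and it is nondecreasing in $t$. Therefore,

$$\mathcal S(T)=\Lambda_T+U_T(\bar L_T-L_\star)^2+\mathcal O(1), \tag{9}$$

$$\Lambda_T\ge\Lambda_t+U_t(\bar L_t-\bar L_T)^2\qquad(t\le T). \tag{10}$$

In particular, $\Lambda_t$ increases to a limit $\Lambda_\infty\le\infty$. The next three lemmas are proved in Appendix A.

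**Lemma 2 (Size of the state).** *Let $t_1<t_2<\cdots$ be deterministic. Uniformly in $j\le l$, at least $(l-j+1)/4-C\log(l+1)$ indices $i\in[j,l]$ satisfy $|x(t_i)|\ge1/2$. In particular, $\sum_{s\le t<T}x(t)^2\ge (T-s)/16-C\log T$, and $U_T\ge cT$.*

**Lemma 3 (Finite information).** *On $\{\Lambda_\infty<\infty\}$, $\bar L_t$ has a finite limit $L_\infty\ne L_\star$, and*

$$\sum_t(u(t)-L_\infty x(t))^2<\infty,\qquad \hat a_\infty+\hat b_\infty L_\infty=a_0+b_0L_\infty .$$

*Moreover, $\hat\theta_\infty\ne\theta_0$ and $\liminf_T\mathcal R(T)/T>0$.*

**Lemma 4 (Infinite information).** *On $\{\Lambda_\infty=\infty\}$, we have $\hat\theta_t\to\theta_0$, $L_i\to L_\star$ and $\bar L_t\to L_\star$. Also $x(t)^2=\mathcal O(\log t)$, $U_t\asymp t$, $\Lambda_t=o(t)$, and*

$$(u(t)-L_\star x(t))^2\le C\log^2t\,/\Lambda_{\tau_i}\qquad(\tau_i\le t<\tau_{i+1}), \tag{11}$$

$$\mathcal R(T)=(1+b_0^2K_\star)\,\mathcal S(T)+\mathcal O(T^{1/2}\log T). \tag{12}$$

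*For each $\eta>0$, every large dyadic $T$ with $\Lambda_T\le T^{1-\eta}$ satisfies*

$$(\bar L_T-L_\star)^2\ge \frac{c}{\Lambda_T\log^4T}. \tag{13}$$

We now examine a single episode $i$. Unmarked symbols refer to time $\tau_i$, and the superscript $+$ refers to time $\tau_{i+1}$. Thus $L=L_i$ and $L^+=L_{i+1}$. Put

$$\ell=(1,L)',\qquad e=L-\bar L,\qquad X=\sum_{\tau_i\le t<\tau_{i+1}}x(t)^2 .$$

Then $V^+=V+X\ell\ell'$. The adjugate is linear on $2\times2$ matrices, and $\operatorname{adj}(\ell\ell')\ell=0$. This gives the invariance on which the analysis rests:

$$h:=\operatorname{adj}(V)\ell=\operatorname{adj}(V^+)\ell=Ue\,(-\bar L,1)'+\Lambda\,(1,0)' . \tag{14}$$

Let $\alpha=\ell'V^{-1}\ell=1/U+e^2/\Lambda$. From (7) and $\det V^+=(1+\alpha X)\det V$, we get

$$\hat\theta^+=\hat\theta+\frac{\xi}{U\Lambda}h,\qquad \xi=\frac{\sum_{\tau_i\le t<\tau_{i+1}} x(t)\big(x(t+1)-\hat\theta'\ell\,x(t)\big)}{1+\alpha X},\qquad \Lambda^+=\Lambda+\frac{e^2XU}{U^+}. \tag{15}$$

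By Lemma 1, $\xi$ is a sum of centered, conditionally Gaussian increments. The increment at time $t$ has conditional variance at most $x(t)^2$. The first one has conditional variance $x(\tau_i)^2/(1+\alpha x(\tau_i)^2)$.

The central statistic is

$$\zeta=\nabla P(\hat\theta,L)'h,\qquad \nabla P(\theta,L)=(b-aL)(1,L)'+(a+bL)(-L,1)', \tag{16}$$

where $\nabla$ is the gradient in $\theta$. It vanishes exactly when the direction of the next update is tangent to a level curve of $L(\cdot)$. We attach the subscript $i$ to these quantities when needed.

Informally, an episode multiplies $\zeta$ by $1+\gamma\xi/\Lambda$, where $\gamma\ne0$ and $\xi$ has size $n_i^{1/2}$. This factor has a negative expected logarithm when $\Lambda\gg n_i^{1/2}$, and a positive one when $\Lambda\ll n_i^{1/2}$. The two theorems of this section make this precise.

**Theorem 1 (Stalling).** *Under Assumptions 1 and 2, for almost every plant, with probability one:*

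1. *if $\sup_i n_i<\infty$, then $\Lambda_\infty<\infty$;*
2. *in general, $\liminf_T\log\Lambda_T/\log T\le\beta/2$.*

**Proof.** For the first claim, let $\mathcal E=\{\Lambda_\infty=\infty\}$. For the second, fix a rational $\eta>0$ and let $\mathcal E$ be the event that $\Lambda_T\ge T^{\beta/2+\eta}$ for all large $T$. In both cases we prove that $\Lambda_\infty<\infty$ almost surely on $\mathcal E$, so that $\mathcal E$ is null.

On $\mathcal E$, equations (14), (16) and Lemma 4 give

$$\zeta=GUe+\mathcal O(\Lambda),\qquad G:=\nabla P(\hat\theta,L)'(-\bar L,1)'\to D_\star(1+L_\star^2)\ne0 . \tag{17}$$

Hence, by (15),

$$\Lambda^+-\Lambda\le C(\zeta^2+\Lambda^2)\,n_i\tau_i^{-2}\log\tau_i . \tag{18}$$

Let $\tilde\xi_i$ be the sum of the increments of $\xi_i$ at those times $t$ for which $\sum_{s=\tau_i}^tx(s)^2\le n_i\log^2\tau_i$. Given $\mathcal F_{\tau_i}$, it is centered and sub-Gaussian with variance proxy $n_i\log^2\tau_i$. Put $\omega_i=\tilde\xi_i/\Lambda_{\tau_i}$. We use two lemmas, proved in Appendix B.

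**Lemma 5 (One episode).** *There are $\mathcal F_{\tau_i}$-measurable $\gamma_i$ that converge on $\mathcal E$ to a nonzero limit and have the following property. On $\mathcal E$, for every $\epsilon>0$ there is a summable sequence $\delta_i\ge0$ such that, for large $i$,*

$$|\zeta_{i+1}|\le(1+\delta_i)\big(|1+\gamma_i\omega_i|+\epsilon\omega_i^2\big)|\zeta_i|+Cn_i\Lambda_{\tau_i}\tau_i^{-1}\log^4\tau_i .$$

**Lemma 6 (Mean multipliers).** *Let $s=100/101$, $F_i=(|1+\gamma_i\omega_i|+\epsilon\omega_i^2)^s$ and $\mu_i=\mathbb E[F_i\mid\mathcal F_{\tau_i}]$. On $\mathcal E$, every sufficiently small rational $\epsilon>0$ satisfies*

$$M_k:=\max_{0\le j\le k}\ \prod_{i=j}^{k-1}\mu_i\le\tau_k^{o(1)} .$$

We make the following construction for each rational $\epsilon>0$ and each $\lambda\in\{0.8,\,0.7,\,0.45\}$. Among the indices $i$ with $\tau_i\in[2^m,2^{m+1})$, *mark* the first one that satisfies $|\zeta_i|\le\tau_i^\lambda$, if there is one. On the whole probability space, define $W_0=1$ and

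$$W_{i+1}=\frac{F_i}{\mu_i}W_i+\kappa_i+\tau_{i+1}^{s\lambda}\mathbf 1\{i+1\text{ is marked}\},\qquad \kappa_i=n_i\tau_i^{s(\lambda-1)}\log^4\tau_i .$$

This is a positive submartingale. Each dyadic block contains at most one mark, so $\mathbb EW_k=\mathcal O(\tau_k^{1-s+s\lambda}\log^4\tau_k)$. Doob's inequality on dyadic blocks and the Borel–Cantelli lemma give

$$W_k\le\tau_k^{1-s+s\lambda+o(1)}=\tau_k^{s(\lambda+0.01)+o(1)} .$$

Now fix a path in $\mathcal E$, and an $\epsilon$ for which Lemma 6 holds on it. Suppose that $j$ is large and $\Lambda_{\tau_i}\le\tau_i^\lambda$ for $j\le i<k$. For these $i$, Lemma 5 and the subadditivity of $y\mapsto y^s$ give

$$|\zeta_{i+1}|^s\le(1+\delta_i)F_i|\zeta_i|^s+\kappa_i .$$

Unrolling this recursion and comparing it with that of $W$, we obtain $|\zeta_k|^s\le CM_kW_k\max\{1,|\zeta_j|^s/W_j\}$. Thus

$$|\zeta_k|\le\tau_k^{\lambda+0.02}\max\{1,\ |\zeta_j|W_j^{-1/s}\}. \tag{19}$$

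The maximum equals one if $j$ is marked.

*Finding a starting point.* There are infinitely many dyadic $T$ with $\Lambda_T\le T^{0.55}$. Otherwise (11) would give $\mathcal S(T)=\mathcal O(T^{0.45}\log^2T)$, contradicting (9).

For such a large $T$, the episodes that start in $[T/4,T/2)$ end before $T$. By Lemma 2, they satisfy $\sum X_i\ge cT$. By (15), one of them has $e_i^2\le CT^{-0.45}$, and then (17) gives $|\zeta_i|\le CT^{0.775}\le\tau_i^{0.8}$. So for $\lambda=0.8$ there are arbitrarily large marked indices $j$ with $\Lambda_{\tau_j}\le C\tau_j^{0.55}$. Fix a large one.

*Propagation.* Suppose that $\Lambda_{\tau_i}\le\tau_i^{0.8}$ for $j\le i<k$. Then (18) and (19) yield

$$\Lambda_{\tau_k}\le C\tau_j^{0.55}+C\tau_k^{0.64}\log\tau_k\le\tau_k^{0.65}.$$

By induction, this holds for every $k\ge j$.

We may therefore apply (19) with $\lambda=0.7$ and a fixed large starting index. It gives $\zeta_k=\mathcal O(\tau_k^{0.72})$, so (18) gives $\Lambda_{\tau_k}=\mathcal O(\tau_k^{0.44}\log\tau_k)$. A last application, with $\lambda=0.45$, gives $\zeta_k=\mathcal O(\tau_k^{0.47})$. The right side of (18) is then $\mathcal O(n_i\tau_i^{-1.06}\log\tau_i)$, which is summable. Hence $\Lambda_\infty<\infty$. ∎

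**Theorem 2 (Self-excitation).** *Under Assumption 1, let $n_i\asymp\tau_i^\beta$ with $0<\beta<1$. For almost every plant, with probability one,*

$$\liminf_T\frac{\log\Lambda_T}{\log T}\ge\frac\beta2 .$$

**Proof.** Restrict $P(\cdot,L)$ to the line along which the estimate moves:

$$g(y)=P(\hat\theta+yV^{-1}\ell,L)=\psi_1y+\psi_2y^2,\qquad \psi_1=\frac{\zeta}{U\Lambda}. \tag{20}$$

Let $\varrho_i=|\psi_1|+|\psi_2|$, and let $\Delta_i$ be the distance from $\xi_i$ to the zero set of $g$. We use two lemmas, proved in Appendix C.

**Lemma 7 (Anti-concentration).** *For each $\eta\in(0,\beta/2)$, the indices with $\Delta_i<\tau_i^{\beta/2-\eta}$ have density zero.*

**Lemma 8 (Growth).** *For all large $i$:*

1. $c|L_i|\tau_i^{-8}\le\varrho_i\le C$;
2. $\varrho_{i+1}\ge\tau_i^{-40}\varrho_i$;
3. *if $\Delta_i\ge C(1+\Lambda_{\tau_i})$, then $\varrho_{i+1}\ge c\,\varrho_i\Delta_i/\Lambda_{\tau_{i+1}}$.*

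The hypothesis on $n_i$ gives $\tau_i\asymp i^{1/(1-\beta)}$.

Suppose first that $\Lambda_\infty<\infty$, and take $\eta=\beta/4$. Outside a set of indices of density zero, we have $\varrho_{i+1}\ge\tau_i^{\beta/8}\varrho_i$. Up to index $k$, these steps increase $\log\varrho$ by at least $ck\log k$. By the second part of Lemma 8, the other steps decrease it by $o(k\log k)$. This contradicts $0<\varrho_k\le C$.

Thus $\Lambda_\infty=\infty$. Then $L_i\to L_\star\ne0$, so $\varrho_i\ge c\tau_i^{-8}$. Fix $\eta\in(0,\beta/4)$ and an integer $J>9/\eta$. By Lemma 7, for large $k$ the interval $[k,2k)$ contains $J$ consecutive indices with $\Delta_i\ge\tau_i^{\beta/2-\eta}$.

If $\Lambda_{\tau_{2k}}\le\tau_k^{\beta/2-2\eta}$, each of these episodes multiplies $\varrho$ by at least $c\tau_k^\eta$. After the last one, $\varrho\ge c\tau_k^{J\eta-8}$, which is impossible for large $k$. Hence $\Lambda_{\tau_{2k}}>\tau_k^{\beta/2-2\eta}$ eventually. Since $\Lambda_t$ is nondecreasing and $\tau_{2k+2}\asymp\tau_k$, the claim follows. ∎

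## IV. Regret of the Adaptive Policy

The first result shows that the rate of [1] cannot be kept under Assumption 2, however long and informative the warm-up is.

**Theorem 3 (Regret lower bounds).** *Under Assumptions 1 and 2, for almost every plant, Algorithm 1 satisfies the following with probability one.*

1. *If $\sup_in_i<\infty$, then $\hat\theta_t$ converges to a point other than $\theta_0$, and $\liminf_T\mathcal R(T)/T>0$.*
2. *In general, $\limsup_T\log\mathcal R(T)/\log T\ge1-\beta/2$.*

**Proof.** The first claim follows from Theorem 1 and Lemma 3. Lemma 3 also gives the second claim on $\{\Lambda_\infty<\infty\}$.

Suppose that $\Lambda_\infty=\infty$. By Theorem 1 and monotonicity, $\Lambda_t\le t^{\beta/2+o(1)}$ along a sequence of dyadic times. Along that sequence, (13) gives

$$(\bar L_t-L_\star)^2\ge t^{-\beta/2-o(1)} . \tag{21}$$

By (9), $\mathcal S(t)\ge t^{1-\beta/2-o(1)}$. Since $1-\beta/2>1/2$, equation (12) transfers this bound to $\mathcal R(t)$. ∎

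The next result shows that the exponent is exact, and that neither the statistical regret nor the information follows a single power law.

**Theorem 4 (Exact exponents).** *Under Assumption 1, let $n_i\asymp\tau_i^\beta$ with $0<\beta<1$. For almost every plant, with probability one, $\hat\theta_t\to\theta_0$ and*

$$\limsup_T\frac{\log\mathcal R(T)}{\log T}=\limsup_T\frac{\log\mathcal S(T)}{\log T}=1-\frac\beta2,\qquad \liminf_T\frac{\log\mathcal S(T)}{\log T}=\frac12,$$

$$\liminf_T\frac{\log\Lambda_T}{\log T}=\frac\beta2,\qquad \limsup_T\frac{\log\Lambda_T}{\log T}=1-\frac\beta2 .$$

*In particular, $\mathcal R(T)\le T^{1/2+o(1)}$ along a sequence of times.*

**Proof.** Theorems 1 and 2 give the lower limit for $\Lambda_T$, so Lemma 4 applies. Summing (11) and using (9), we get

$$\Lambda_T-\mathcal O(1)\le\mathcal S(T)\le T^{1-\beta/2+o(1)} . \tag{22}$$

Together with (12) and Theorem 3, this gives the upper limits for $\mathcal R$ and $\mathcal S$.

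By (22), inequality (13) holds at every large dyadic $T$. At these times, (9) gives

$$\mathcal S(T)\ge\Lambda_T+\frac{T^{1-o(1)}}{\Lambda_T}-\mathcal O(1)\ge T^{1/2-o(1)} .$$

Monotonicity extends the final bound to all $T$.

It remains to show that each stall is followed by a burst of information. Let $t$ run through the sequence in (21), and fix $\eta\in(0,1-\beta)$. Let $t'\sim t^{1+\eta}$ be the first update time after $t^{1+\eta}$. By (9), (21) and (22),

$$(\bar L_{t'}-L_\star)^2\le t^{-(1+\eta)\beta/2+o(1)}=o\big((\bar L_t-L_\star)^2\big).$$

So the average gain moves substantially between $t$ and $t'$, and (10) gives

$$\Lambda_{t'}\ge U_t(\bar L_t-\bar L_{t'})^2\ge t^{1-\beta/2-o(1)} .$$

Therefore $\limsup_T\log\Lambda_T/\log T\ge(1-\beta/2)/(1+\eta)$. Finally, at $T=\lceil t^{2-\beta}\rceil$, the bounds (11) and (22) give

$$\mathcal S(T)\le\mathcal S(t')+\frac{CT\log^2T}{\Lambda_{t'}}\le T^{(1+\eta)/2+o(1)} .$$

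Let $\eta\to0$. The last assertion of the theorem follows from (12). ∎

## V. Conclusion

For almost every scalar plant with Gaussian noise, the update schedule decides whether CE attains the optimal average cost. Bounded episodes fail with probability one. Episodes of length $\asymp t^\beta$, $0<\beta<1$, succeed, and their regret has upper exponent exactly $1-\beta/2$.

The results are asymptotic, and they leave out a null set of plants. They make no claim about geometric episodes, non-Gaussian noise or several states. Natural next steps are finite-time versions of Theorems 3 and 4, and their extension to the sub-Weibull noise of [1].

## Appendix A. Proofs of Lemmas 2–4

**Proof of Lemma 2.** Given $\theta_0$ and the past, $x(t)$ is Gaussian with unit variance for $t\ge1$. So $|x(t)|\ge1/2$ has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, fewer than $n/4$ successes occur among $n$ consecutive indices with probability at most $e^{-n/8}$. These probabilities are summable over all intervals $[j,l]$ of length $n\ge32\log(l+1)$. For shorter intervals the claim is trivial. ∎

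We record two facts for the next proofs. First, by Lemma 1,

$$(\hat\theta_t-\theta_0)'V_t(\hat\theta_t-\theta_0)=U_t(\hat d_t-a_0-b_0\bar L_t)^2+\Lambda_t(\hat b_t-b_0)^2,\qquad \hat d_t:=\hat a_t+\hat b_t\bar L_t,$$

has the $\chi^2_2$ law. Hence the Borel–Cantelli lemma and Lemma 2 give

$$(\hat d_t-a_0-b_0\bar L_t)^2=\mathcal O(\log t/t),\qquad (\hat b_t-b_0)^2=\mathcal O(\log t/\Lambda_t). \tag{23}$$

Second, let $y(t)$ depend only on $\theta_0$ and $\mathcal F_t$, and put $Y_T=2+\sum_{t<T}y(t)^2$. The martingale strong law [21] states that

$$\sum_{t<T}y(t)w(t+1)=\mathcal O(Y_T^{1/2}\log Y_T). \tag{24}$$

**Proof of Lemma 3.** By (10) and $U_t\to\infty$, the sequence $\bar L_t$ is Cauchy. For $t\le T$, we have $\sum_{s<t}(u(s)-\bar L_Tx(s))^2\le\Lambda_T$. Letting $T\to\infty$ and then $t\to\infty$ proves square summability. By (23), $\hat d_t\to d:=a_0+b_0L_\infty$, which is the stated identity.

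Pass to the limit in the conditional characteristic functions of Lemma 1. On $\{\Lambda_\infty<\infty\}$, the law of $b_0$ given $\mathcal F_\infty$ is $\mathcal N(\hat b_\infty,1/\Lambda_\infty)$, which has no atoms. So $b_0$ differs from the two $\mathcal F_\infty$-measurable variables $\hat b_\infty$ and $\Phi(L_\infty,\lim\hat d_t)$. By (5), the second difference implies $L_\infty\ne L_\star$.

The dynamics read $x(t+1)=dx(t)+v(t)+w(t+1)$, with $\sum v(t)^2<\infty$. Squaring, summing and using (24), we obtain

$$(1+o(1))U_{T+1}\ge d^2U_T+T .$$

Thus $\liminf U_T/T$ is at least $1/(1-d^2)$ if $|d|<1$, and is infinite otherwise. Also, $\sum_{t\le T}c_t=(1+L_\infty^2+o(1))U_{T+1}$. This settles the case $|d|\ge1$. If $|d|<1$, then (3) and $L_\infty\neq L_\star$ give $(1+L_\infty^2)/(1-d^2)>K_\star$. ∎

**Proof of Lemma 4.** Since $\mathbb E[\Lambda_t(\hat b_t-b_0)^2]=1$, Fatou's lemma gives $\hat b_\infty=b_0\ne0$ on $\{\Lambda_\infty=\infty\}$. So $L_i$ converges, and the weighted average $\bar L_t$ has the same limit. By (23), $\hat a_\infty=a_0$, and the common limit is $L_\star$.

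Consequently, for some rational $\rho\in(0,1)$ and all large $t$,

$$|x(t+1)|\le\rho|x(t)|+|w(t+1)| . \tag{25}$$

This gives $x(t)^2=\mathcal O(\log t)$ and $U_t=\mathcal O(t)$. As $L_i\to L_\star$, we have $\mathcal S(t)=o(t)$, so $\Lambda_t=o(t)$ by (9). Now (23) yields $\|\hat\theta_t-\theta_0\|^2=\mathcal O(\log t/\Lambda_t)$, and (11) follows from the smoothness of $L(\cdot)$.

By (3),

$$c_t-K_\star=(1+b_0^2K_\star)(u(t)-L_\star x(t))^2+K_\star\big[x(t)^2-x(t+1)^2+2\theta_0'z(t)w(t+1)+w(t+1)^2-1\big].$$

Summing this identity gives (12), by (24) and the law of the iterated logarithm.

Finally, $\Phi(\bar L_T,\hat d_T)$ is $\mathcal F_T$-measurable. By Lemma 1, for $T=2^m$ it lies within $m^{-2}\Lambda_T^{-1/2}$ of $b_0$ with probability at most $m^{-2}$. So, for large $m$,

$$m^{-2}\Lambda_T^{-1/2}\le|\Phi(\bar L_T,\hat d_T)-\Phi(L_\star,D_\star)|\le C|\bar L_T-L_\star|+C(\log T/T)^{1/2}.$$

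The second inequality uses (23) and $D_\star\ne0$. When $\Lambda_T\le T^{1-\eta}$, the last term is negligible, and (13) follows. ∎

## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** On $\mathcal E$, Lemma 4 gives $X=\mathcal O(n_i\log\tau_i)$. So $\tilde\xi_i=\xi_i$ for large $i$. The sub-Gaussian bound and the Borel–Cantelli lemma then give $|\xi_i|\le n_i^{1/2}\log^2\tau_i$ eventually.

Put

$$N(\theta)=\nabla P(\theta,L)\big|_{L=L(\theta)},\qquad f(\theta)=N(\theta)'\operatorname{adj}(V^+)(1,L(\theta))' .$$

Then $f(\hat\theta^+)=\zeta^+$, and (14) gives $f(\hat\theta)=\zeta$. Near $\theta_0$, the second derivatives of $f$ are $\mathcal O(U)$.

Let $\dot N$ be the Jacobian of $N$ at $\hat\theta$. Let $P_L$ be the derivative of $P$ in its second argument at $(\hat\theta,L)$. Implicit differentiation gives $\nabla L(\hat\theta)'h=-\zeta/P_L$. Moreover, $N(\hat\theta)'\operatorname{adj}(V^+)(0,1)'=UG+\mathcal O(X)$. Since $\hat\theta^+-\hat\theta=h\omega/U$, Taylor's theorem gives

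$$\zeta^+=\zeta+\frac{\omega}{U}\Big[h'\dot Nh-\big(UG+\mathcal O(X)\big)\frac{\zeta}{P_L}\Big]+\mathcal O\Big(\frac{\|h\|^2\omega^2}{U}\Big). \tag{26}$$

On the whole probability space, define

$$\gamma_i=-\frac{G}{P_L}+\frac{h'\dot Nh}{U\zeta}\mathbf 1\{|\zeta|>\Lambda\}.$$

On $\mathcal E$, (14) and (17) give both $\|h\|\le C(|\zeta|+\Lambda)$ and $\|h\|=o(U)$. If $|\zeta|>\Lambda$, it follows that $\|h\|^2=o(U|\zeta|)$. Otherwise, $\|h\|^2\le C\Lambda^2$. In particular, $\gamma_i$ has the same limit as $-G/P_L$. This limit is finite and nonzero, by (17) and because $L_\star$ is a simple root.

In both cases, (26) yields

$$|\zeta^+|\le|\zeta|\Big(|1+\gamma_i\omega|+o(1)\omega^2+C|\omega|\frac XU\Big)+C\frac{\Lambda|\xi|+\xi^2}{U}.$$

The last term is $\mathcal O(n_i\Lambda\tau_i^{-1}\log^4\tau_i)$. Next, $C|\omega|X/U\le\epsilon\omega^2/2+C_\epsilon(X/U)^2$, and

$$\sum_i(X_i/U_{\tau_i})^2\le C\sum_in_i\tau_i^{\beta-2}\log^2\tau_i<\infty .$$

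The quantity $|1+\gamma_i\omega|+\epsilon\omega^2$ is bounded below by a positive constant, uniformly in $\omega$ and large $i$. So the summable term can be absorbed into a factor $1+\delta_i$. ∎

**Proof of Lemma 6.** For $|y|\le1/2$, we have $(1+y)^s\le1+sy-c_sy^2$ with $c_s>0$. Let $\gamma$ range over a compact set that excludes zero, and take $y=\gamma\omega+\epsilon\omega^2$. For every sufficiently small $\epsilon$, we obtain constants $\bar\omega,C>0$ such that, for all real $\omega$,

$$(|1+\gamma\omega|+\epsilon\omega^2)^s\le1+s\gamma\omega-\epsilon\omega^2+C\omega^2\mathbf 1\{|\omega|>\bar\omega\}.$$

Write $\mathbb E_i$ for expectation given $\mathcal F_{\tau_i}$. Since $\mathbb E_i\omega_i=0$, on $\mathcal E$ and for large $i$ we have

$$\log\mu_i\le-\epsilon\,\mathbb E_i\omega_i^2+C\,\mathbb E_i\big[\omega_i^2\mathbf 1\{|\omega_i|>\bar\omega\}\big]. \tag{27}$$

In the second case of Theorem 1, the variance proxy of $\omega_i$ is eventually at most $\tau_i^{-\eta}$. The last term of (27) is then summable, so $M_k$ is bounded.

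Now suppose that the episodes are bounded. Here $\Lambda_t$ might diverge very slowly, so we must average over the state. Write $x=x(\tau_i)$. Given $\mathcal F_{\tau_i}$, the parameter is Gaussian with bounded mean and covariance. The states within the episode are affine in $x$, with coefficients that are polynomials of bounded degree in the parameter and the noise. Hence

$$\mathbb E_i\tilde\xi_i^2\le C(1+x^2),\qquad \mathbb E_i\tilde\xi_i^4\le C(1+x^2)^2 .$$

For large $i$, we have $\alpha\le1$, and $\tilde\xi_i$ includes the first increment. So $\mathbb E_i\tilde\xi_i^2\ge1/5$ whenever $|x|\ge1/2$.

The last expectation in (27) is at most $\min\{\mathbb E_i\omega_i^2,\ \bar\omega^{-2}\mathbb E_i\omega_i^4\}$. Fix an integer $H\ge1$. Use the first bound when $|x|>H$, and the second bound otherwise. Since $\Lambda_t\to\infty$, for large $i$ we get

$$\Lambda_{\tau_i}^2\log\mu_i\le y_i:=-\frac\epsilon5\mathbf 1\{|x(\tau_i)|\ge\tfrac12\}+\frac{\epsilon}{100}+Cx(\tau_i)^2\mathbf 1\{|x(\tau_i)|>H\}, \tag{28}$$

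where $C$ does not depend on $H$.

Let $\phi(y)=(|y|-H/2)_+^2$, so that $y^2\mathbf 1\{|y|>H\}\le4\phi(y)$. By convexity and (25),

$$\phi(x(t+1))\le\rho\,\phi(x(t))+(1-\rho)\,\phi\big(w(t+1)/(1-\rho)\big).$$

Summing over $t_1\le t\le t_2$, with $t_1$ large, gives

$$\sum_{t=t_1}^{t_2}\phi(x(t))\le\mathcal O(\log t_2)+\sum_{t=t_1+1}^{t_2}\phi\big(w(t)/(1-\rho)\big).$$

The terms on the right are independent and identically distributed. They have a finite exponential moment, and their mean $m_H$ tends to zero as $H\to\infty$. By Chernoff's bound and a union bound, their sum is at most $2m_H(t_2-t_1)+\mathcal O(\log t_2)$, uniformly in $t_1$.

Choose $H$ so large that the last term of (28) contributes at most $\epsilon/100$ per episode, up to this logarithmic error. By Lemma 2, the first term contributes at most $-\epsilon/20$ per episode, up to a logarithmic error. Thus $\sum_{i=j}^ly_i\le C\log\tau_l$, uniformly over large $j\le l$.

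The weights $\Lambda_{\tau_i}^{-2}$ are nonincreasing, so summation by parts gives

$$\sum_{i=j}^l\log\mu_i\le C\Lambda_{\tau_j}^{-2}\log\tau_l .$$

Since $\Lambda_{\tau_j}\to\infty$, and any fixed number of initial factors contributes only a constant, $\log M_k=o(\log\tau_k)$. ∎

## Appendix C. Proofs of Lemmas 7 and 8

In this appendix, $n_i\asymp\tau_i^\beta$ with $0<\beta<1$. We first check that, whether or not $\Lambda_\infty$ is finite, $L_i$ and $\bar L_t$ have a common finite limit $L_\infty$, and

$$d:=a_0+b_0L_\infty=\hat a_\infty+\hat b_\infty L_\infty,\qquad 0<|d|\le1,\qquad \Lambda_t=o(U_t),\qquad U_t=\mathcal O(t^4). \tag{29}$$

If $\Lambda_\infty=\infty$, this follows from Lemma 4.

Otherwise, Lemma 3 gives $X_i(L_i-L_\infty)^2\to0$, and Lemma 2 gives $X_i\to\infty$. So $L_i\to L_\infty$. Since $|\hat a+\hat bL|<1$ in every episode, $|d|\le1$. If $d=0$, then $P(\hat\theta_\infty,L_\infty)=0$ forces $L_\infty=0$ and hence $a_0=0$, which is excluded. Finally, $x(t+1)=dx(t)+v(t)+w(t+1)$ with bounded $v$. This gives $|x(t)|=\mathcal O(t\log t)$, and so $U_t=\mathcal O(t^4)$.

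We use the Carbery–Wright inequality [19] in the following form. There is an absolute constant $C_0$ such that every nonzero polynomial $F$ of degree at most two, in any number of independent standard Gaussian variables, satisfies

$$\mathbb P(|F|\le r)\le C_0\,r^{1/2}(\mathbb EF^2)^{-1/4}.$$

**Proof of Lemma 7.** Let $y$ be $\mathcal F_{\tau_i}$-measurable, and let $r,q>0$ and $n_i\ge2$. We claim that, for an absolute constant $C_1$,

$$\mathbb P\big(|\xi_i-y|\le r,\ \ 1+\alpha X\le q,\ \ |a_0+b_0L_i|\le2\big)\le C_1\big(rq\,n_i^{-1/2}\big)^{1/2}. \tag{30}$$

Condition on $\theta_0$ and $\mathcal F_{\tau_i}$, with $|a_0+b_0L_i|\le2$. By (15), the event implies $|F|\le rq$, where

$$F=\sum_{\tau_i\le t<\tau_{i+1}}x(t)x(t+1)-(\hat\theta'\ell+y\alpha)X-y .$$

View $F$ as a polynomial in the $n_i$ new states. Its quadratic part has a symmetric tridiagonal matrix $B_x$ with off-diagonal entries $1/2$. So its Frobenius norm satisfies $\|B_x\|_{\mathrm F}^2\ge(n_i-1)/2$.

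The noise vector is an affine function of these states, with an invertible bidiagonal matrix $E$ satisfying $\|E\|\le3$. Let $B_w$ be the matrix of the quadratic part of $F$ in the noise variables. Then $B_x=E'B_wE$, and therefore

$$\mathbb EF^2\ge2\|B_w\|_{\mathrm F}^2\ge(n_i-1)/81 .$$

The Carbery–Wright inequality now gives (30).

Apply (30) to $y=0$ and, when $\psi_2\neq0$, to $y=-\psi_1/\psi_2$. These are all the zeros of $g$, since $g\not\equiv0$ by (31) below. Take $r=\tau_i^{\beta/2-\eta}$ and $q=2$.

Let $I_i$ be the indicator of the union of the two events. Then $\mathbb EI_i=\mathcal O(\tau_i^{-\eta/2})$, so $\sum_{i\ge1}I_i/i<\infty$ almost surely. By Kronecker's lemma, the indices with $I_i=1$ have density zero.

By (29), $|a_0+b_0L_i|\le2$ eventually. Each episode with $1+\alpha X>2$ doubles $\det V$, and $\det V_t=\mathcal O(t^8)$. So only $\mathcal O(\log k)$ of the first $k$ episodes are of this kind. ∎

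**Proof of Lemma 8.** *Part 1.* Put $A=\hat a+\hat bL$, $B=\hat b-\hat aL$ and $\chi=(-L,1)V^{-1}\ell$. By (4), $\psi_1=B\alpha+A\chi$ and $\psi_2=\alpha\chi$. Also $AB=-L$ and $|A|<1$. Hence

$$|L|\alpha^2\le|B|\alpha^2=|\alpha\psi_1-A\psi_2|\le(1+\alpha)\varrho_i . \tag{31}$$

The quantities $\hat\theta$, $L$ and $V^{-1}$ are bounded, so $\alpha$ and $\varrho_i$ are bounded. The lower bound follows from (31) and $\alpha\ge1/U\ge c\tau_i^{-4}$.

*Bounds on $g$.* Factoring $g$ gives $|g(\xi)|\ge|\psi_1|\Delta/2$ and $|g(\xi)|\ge|\psi_2|\Delta^2$. Its derivative $\dot g$ satisfies $|\dot g(\xi)|\le2|g(\xi)|/\Delta$. Moreover, $g(\xi)=P(\hat\theta^+,L)-P(\hat\theta^+,L^+)$. Thus

$$\tfrac13\min\{\Delta,\Delta^2\}\,\varrho_i\le|g(\xi)|\le C|L^+-L| . \tag{32}$$

*Part 2.* Apply (30) with $r=\tau_i^{-9}$ and $q=\tau_i^5$. The probabilities are summable, and $1+\alpha X\le\tau_i^5$ eventually by (29). So, for any $\mathcal F_{\tau_i}$-measurable sequence $y_i$, eventually $|\xi_i-y_i|>\tau_i^{-9}$. In particular, $\Delta_i>\tau_i^{-9}$.

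We claim that $|L^+|\ge c\tau_i^{-13}|L|$. This is clear if $L_\infty\ne0$.

If $L_\infty=0$, then (29) and (4) give $\hat a_\infty=a_0$, $0<|a_0|<1$ and $\hat b_\infty=0$. The equation $L(1+\hat b^2-\hat a^2-\hat a\hat bL)=-\hat a\hat b$ then shows that $|L|\asymp|\hat b|$.

By (15), $\hat b^+=\hat b+\xi e/\Lambda$. Also $|\xi|\le CU\le C\tau_i^4$, because $\alpha\xi=\ell'(\hat\theta^+-\hat\theta)$ is bounded. If $e=0$, then $\hat b^+=\hat b$. Otherwise, with $y=-\hat b\Lambda/e$,

$$\frac{|\hat b^+|}{|\hat b|}=\frac{|\xi-y|}{|y|}\ge\frac{|\xi-y|}{|\xi|+|\xi-y|}\ge c\tau_i^{-13}.$$

This proves the claim. Combining it with (32) and Part 1, we get

$$\tau_i^{-18}\varrho_i\le C(|L|+|L^+|)\le C\tau_i^{13}|L^+|\le C\tau_i^{21}\varrho_{i+1},$$

which gives Part 2.

*Part 3.* Let $f(y)=\nabla P(\hat\theta^+,y)'\operatorname{adj}(V^+)(1,y)'$. Then $f(L^+)=\zeta^+$, and (14) gives $f(L)=U\Lambda\,\dot g(\xi)$.

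By (8) and (29), $\operatorname{adj}(V^+)/U^+$ converges to $(-L_\infty,1)'(-L_\infty,1)$. This limit annihilates $(1,L_\infty)'$. So, by (16), uniformly for $y$ between $L$ and $L^+$,

$$\dot f(y)/U^+\to\nabla P(\hat\theta_\infty,L_\infty)'(-L_\infty,1)'=d(1+L_\infty^2)\ne0 .$$

The mean value theorem and (32) give

$$|\zeta^+|\ge cU^+|g(\xi)|-U\Lambda|\dot g(\xi)|\ge U^+|g(\xi)|\Big(c-\frac{2\Lambda}{\Delta}\Big).$$

If $\Delta\ge C(1+\Lambda)$ with $C$ large, another use of (32) yields

$$\varrho_{i+1}\ge\frac{|\zeta^+|}{U^+\Lambda^+}\ge\frac{c\,\varrho_i\Delta}{\Lambda^+}. \qquad ∎$$
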